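# Control of the Stefan Problem under Unknown Actuator and Sensor Delays from a One-Bit Measurement

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper gives a single feedback law that regulates the one-dimensional one-phase Stefan problem with no knowledge of the material and no bound on the delays. The actuator delay is constant. The sensor delay may vary in time and include sampling, provided that it is bounded and keeps the readings in order. The only measurement is an error-free bit, which tells whether the interface was beyond the setpoint $s_{\rm r}$.

Under the usual assumptions on the initial data and the setpoint, the closed loop has a global classical solution. It converges at every exponential rate below the first positive root $\gamma_*$ of $e^{\gamma\tau}=2\cos(s_{\rm r}\sqrt{\gamma/\alpha})$, where $\tau$ bounds the total delay and $\alpha$ is the diffusivity. The time constant $1/\gamma_*$ is less than $\tau/\ln2+s_{\rm r}^2/\alpha$. No controller with this sensor can guarantee a time constant below $\tau/\ln 2$ for all such delays, even if it knows the model.

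The law cools as well as heats, and the liquid is allowed to undercool without nucleation. Overshoot and undercooling tend to zero with the initial heater power, which does not affect $\gamma_*$. We also show that some undercooling is unavoidable when the latent heat is uncertain and the readings have unknown age with no known bound.

**Keywords:** Stefan problem, time delay systems, adaptive control, quantized feedback, maximum principle

## 1 INTRODUCTION

### 1.1 Background

The Stefan problem couples a heat equation to the motion of a melting front. Feedback laws for it have been obtained from the enthalpy [1] and by backstepping [2]. Later designs cover sampled data [3], event-triggered output feedback [4] and safe tracking [5]. These designs use a model of the material, together with a measured or estimated temperature profile.

Koga, Bresch-Pietri and Krstic [6] added an actuator delay. They compensated a known delay by full-state feedback, and treated an error in the delay by reducing the gain according to the size of that error. Their simulations include a loop that converges although the liquid falls below its melting point, a case outside their theory. They close by raising the difficulty of a delayed interface measurement, as occurs when ice thickness is observed by satellite. The extremum seeking scheme of [7] also uses a known delay.

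For other PDEs, predictor feedback tolerates small variations of the delay [8], and delay-adaptive designs work between known bounds [9]. For linear ODEs whose poles lie at the origin or in the open left half-plane, Wei and Lin [10] achieved regulation without any bound on the delay by adapting a low gain. We know of no earlier controller for the Stefan problem that works for all delays.

Several ingredients used below are classical. Thermostats for free boundary problems were studied in [11]. Shrinking a step at each sign change goes back to Kesten [12]. Related devices are the amplitude adaptation of delayed relays for ODEs [13] and zooming quantizers [14], and our converse bound is a data-rate argument in the manner of [15]. Counting sign changes is standard for parabolic equations [16] and delayed feedback [17]. Without sign conditions the Stefan problem is locally solvable [18, 19] but can blow up [20, 21]. Integrating it in space leads to the oxygen consumption problem [22].

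### 1.2 Results and contributions

We keep the assumptions of [6] on the initial data and the setpoint, and establish the following.

- One explicit controller regulates the interface for every material, every positive constant actuator delay and every bounded order-preserving sensor delay (Theorem 1). It reads one delayed bit and uses no observer. Its guaranteed rate is independent of the initial state and of its own tuning.
- Its time constant is within one diffusion time $s_{\rm r}^2/\alpha$ of the worst-case limit for any controller with the same sensor (Theorem 2). For long delays, ignorance of the plant therefore costs nothing to leading order.
- The constraint $T\ge T_{\rm m}$ of [6] cannot be retained in this setting, even with exact position readings and only two candidate materials (Theorem 3). For a given plant, our controller violates it by as little as desired if its initial power is small.

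The proof rests on the observation that the interface error is the end value of a heat equation with an insulated moving end. It follows that at most one sign change travels around the loop at any time, however long the delay. Each change of the bit then certifies that the energy has crossed its target, and the latest energy peak bounds the whole thermal memory.

### 1.3 Organization

Sections 2 and 3 give the model, the controller and the main theorem. Section 4 introduces the change of variables, Section 5 bounds the oscillations of the closed loop, and Section 6 derives the rate. Sections 7 and 8 contain the two converse results, and Section 9 concludes.

## 2 DESCRIPTION OF THE PHYSICAL PROCESS

The liquid occupies $[0,s(t)]$. The solid fills the rest of the half-line and stays at the melting temperature $T_{\rm m}$. The commanded heat flux $q_{\rm c}$ acts after a constant delay $D>0$:

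$$T_t=\alpha T_{xx},\qquad 0<x<s(t), \tag{1}$$

$$-kT_x(0,t)=q_{\rm c}(t-D),\qquad T(s(t),t)=T_{\rm m}, \tag{2}$$

$$\dot s(t)=-\beta T_x(s(t),t). \tag{3}$$

The initial values are $T_0$ and $s_0$. The constants $\alpha,\beta,k$ are positive, and $k/\beta$ is the latent heat per unit volume.

A probe at the setpoint $s_{\rm r}$ detects the phase. At time $t$ the controller holds the reading that was taken at time $\theta(t)$:

$$y(t)=\begin{cases}+1,& s(\theta(t))\le s_{\rm r},\\ -1,& s(\theta(t))>s_{\rm r}.\end{cases} \tag{4}$$

**Assumption 1.** We have $s_0>0$, the function $T_0$ is continuous, and $0\le T_0(x)-T_{\rm m}\le H(s_0-x)$ for some $H>0$.

**Assumption 2.** On $[-D,0)$ the input $q_{\rm c}$ is bounded, piecewise continuous and nonnegative.

**Assumption 3.** The function $\theta$ is nondecreasing, and for some $d\ge0$

$$\max\{0,t-d\}\le\theta(t)\le t. \tag{5}$$

Assumption 3 allows constant delays, irregular sampling and lost samples. We write $\tau=D+d$ for the total delay.

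**Remark 1.** Equations (1)–(3) are kept where $T<T_{\rm m}$. This is the standard model of an undercooled liquid in which no new solid nucleates, and it lets the interface recede. The analysis in [6] is confined to $T\ge T_{\rm m}$.

The energy, expressed as a length, is $E=s+\frac\beta\alpha\int_0^{s}(T-T_{\rm m})\,dx$. By (1)–(3) it is determined by the data:

$$E(t)=E(0)+\frac\beta k\int_{-D}^{t-D}q_{\rm c}(t')\,dt'. \tag{6}$$

Positive energy excludes blow-up. We prove this auxiliary fact in Appendix A and claim no novelty for it.

**Lemma 1.** *Let Assumption 1 hold, and let $q_{\rm c}$ be piecewise continuous, of any sign. If the right-hand side of (6) is positive for all $t\ge0$, then (1)–(3) has a unique global classical solution. The function $s$ is positive and Lipschitz on bounded time intervals.*

## 3 CONTROL PROBLEM STATEMENT

The objective is to achieve $s(t)\to s_{\rm r}$ and $T\to T_{\rm m}$ from the signal $y$ alone. None of $\alpha,\beta,k,D,d,\theta,s_0,T_0$ is available to the controller. As in [6], the heat that is present or in transit at time zero must fall short of the target.

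**Assumption 4.** The setpoint satisfies

$$s_{\rm r}>E(D)=s_0+\frac\beta\alpha\int_0^{s_0}(T_0-T_{\rm m})\,dx+\frac\beta k\int_{-D}^0q_{\rm c}\,dt. \tag{7}$$

The controller operates in *runs* $n=0,1,2,\dots$, heating in even runs and cooling in odd ones. Choose any power $q_0>0$ and any frequency $\omega>0$, and set $t_0=0$, $A_0=q_0$, $j_0=2$, $\nu_0=2\omega$. Run $n$ ends when the bit changes:

$$t_{n+1}=\inf\{t>t_n:\ y(t)=-(-1)^n\}. \tag{8}$$

During the run, the power decays at the trial rate $\nu_n$ until it meets a floor:

$$q_{\rm c}(t)=(-1)^nA(t),\qquad A(t)=A_n\max\{e^{-\nu_n(t-t_n)},\,1/j_n\}. \tag{9}$$

There is one exception, the *cut-off*. If $\int_0^tq_{\rm c}$ falls to zero in a cooling run, then $q_{\rm c}=0$ for the rest of that run, while $A$ continues to follow (9). Thus the controller never withdraws more heat than it has supplied.

Call run $n$ *long* if $e^{-\nu_n(t_{n+1}-t_n)}<1/j_n$. The updates are

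$$A_{n+1}=A(t_{n+1}),\qquad \Lambda_{n+1}=\ln\frac{q_0}{A_{n+1}},\qquad j_{n+1}=2+\big\lfloor\Lambda_{n+1}^{1/5}\big\rfloor, \tag{10}$$

$$\nu_{n+1}=\begin{cases}\omega j_{n+1},& j_{n+1}>j_n,\\ (1-1/j_n)\,\nu_n,& j_{n+1}=j_n\text{ and run $n$ is long},\\ \nu_n,&\text{otherwise.}\end{cases} \tag{11}$$

A long run suggests that the trial rate is too high, so the rate is lowered. The occasional resets prevent a transient from lowering it permanently.

Let $\gamma_*$ be the unique root in $\big(0,\pi^2\alpha/(9s_{\rm r}^2)\big)$ of

$$e^{\gamma_*\tau}=2\cos\Big(s_{\rm r}\sqrt{\gamma_*/\alpha}\Big). \tag{12}$$

**Theorem 1.** *Let Assumptions 1–4 hold. For all positive $\alpha,\beta,k,D,q_0,\omega$, the plant (1)–(4) with the controller (8)–(11) and its cut-off has a unique global classical solution, with finitely many switches in each bounded time interval. For every $0<\gamma<\gamma_*$,*

$$|s(t)-s_{\rm r}|+\|T(\cdot,t)-T_{\rm m}\|_{W^{1,\infty}(0,s(t))}+|q_{\rm c}(t)|=O(e^{-\gamma t})\qquad(t\to\infty). \tag{13}$$

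*Moreover, at all times,*

$$s(t)\le s_{\rm r}+\delta,\qquad T(x,t)\ge T_{\rm m}-\frac{q_0}{k}(s_{\rm r}+\delta), \tag{14}$$

*where*

$$\delta=\frac{\beta q_0}{k}\left[\tau+\frac{s_{\rm r}^2}{\alpha}\left(3+\ln\Big(1+\frac{\alpha k}{\beta q_0s_{\rm r}}\Big)\right)\right]. \tag{15}$$

In particular, the temperature converges in the ${\cal H}_1$ norm used in [6]. Both margins in (14) vanish as $q_0\to0$, whereas $\gamma_*$ does not depend on $q_0$.

**Remark 2.** The constant in (13) depends on the plant, the data and the tuning. The theorem asserts convergence, not Lyapunov stability: the controller starts at power $q_0$ however small the initial error is.

Sections 4–6 prove Theorem 1.

## 4 CUMULATIVE ENERGY TRANSFORMATION

### 4.1 Change of variables

In all proofs we use $\alpha t$ as the time variable. Delays are multiplied by $\alpha$ and rates are divided by $\alpha$, and we keep the same symbols. Put

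$$u=\frac\beta\alpha(T-T_{\rm m}),\qquad b=\frac{\beta}{\alpha k},\qquad g(t)=b\,q_{\rm c}(t-D).$$

The plant becomes

$$u_t=u_{xx},\qquad -u_x(0,t)=g(t),\qquad u(s(t),t)=0,\qquad \dot s=-u_x(s(t),t). \tag{16}$$

Define the interface error $X=s-s_{\rm r}$, the energy error $p=E-s_{\rm r}$, and

$$z(x,t)=p(t)-\int_0^xu(x',t)\,dx'.$$

Then $\dot p=g$, and differentiation gives

$$z_t=z_{xx},\qquad z(0,t)=p(t),\qquad z_x(s(t),t)=0,\qquad z(s(t),t)=X(t). \tag{17}$$

These identities hold whatever the sign of $u$.

### 4.2 Comparison and sign changes

The substitution $\xi=x/s(t)$ turns the heat equation into a uniformly parabolic equation on $[0,1]$ whose coefficients are bounded on bounded time intervals. The maximum principle and Hopf's lemma therefore give the following rule.

**(MP)** Suppose that, for $t_a\le t\le t_b$, we have $w_t\le w_{xx}$ in the liquid, $w(0,t)\le0$ and $w_x(s(t),t)\le0$, and that $w(\cdot,t_a)\le0$. Then $w\le0$. If also $w(0,t)<0$ on $(t_a,t_b)$, then $w(s(t),t)<0$ on $(t_a,t_b]$.

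When $s\le S$, a useful barrier is

$$\varphi(x,t)=2e^{-\mu(t-t_a)}\cos\big(\sqrt\mu\,(S-x)\big),\qquad \mu=\frac{\pi^2}{9S^2}. \tag{18}$$

It solves the heat equation, with $\varphi>0$, $\varphi_x\ge0$ and $\varphi(\cdot,t_a)\ge1$ on $[0,S]$.

**Lemma 2.** *Let $\sigma=\pm1$. If $s\le S$ and $\sigma p\ge\epsilon>0$ on $[t_a,\infty)$, then $\sigma X(t)>0$ for all large $t$.*

*Proof.* Apply (MP) to $\epsilon-C\varphi-\sigma z$ with $C$ large, and let $t\to\infty$. ∎

**Lemma 3.** *Let $\sigma=\pm1$ and $t_a<t_b$. Suppose that $\sigma z(\cdot,t_a)\le0$ and that $\sigma p\ge0$ on $[t_a,t_b]$. If $\sigma X(t_b)\ge0$, then $\sigma z(\cdot,t_b)\ge0$ throughout the liquid.*

*Proof.* We may take $\sigma=1$. We first show, by the classical nodal argument [16], that for $t\in(t_a,t_b]$

$$z(x,t)<0\quad\Longrightarrow\quad z(\cdot,t)\le0\ \text{ on }[x,s(t)]. \tag{19}$$

Suppose instead that $z(x,t)<0<z(x',t)$ with $x<x'$. Work in the rectangle $[0,1]\times[t_a,t]$ of the variable $\xi$. Let $\mathcal C_-$ and $\mathcal C_+$ be the components of the relatively open sets $\{z<0\}$ and $\{z>0\}$ that contain these two points.

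On each component, $|z|$ attains its maximum. By the strong maximum principle and Hopf's lemma, an earliest maximum point lies on the left side or the bottom of the rectangle. The hypotheses then force $\mathcal C_+$ to reach the left side and $\mathcal C_-$ to reach the bottom. A path from $(x',t)$ to the left side must cross a path from $(x,t)$ to the bottom. This contradiction proves (19).

Now suppose that $z(x_0,t_b)<0$. Then $x_0<s(t_b)$, and $z(x_0,t)<0$ for $t$ slightly less than $t_b$. By (19), $z\le0$ on $[x_0,s(t)]$ at these times. The strict part of (MP), applied on this strip, gives $X(t_b)<0$, contrary to the hypothesis. ∎

## 5 CLOSED-LOOP OSCILLATIONS AND PHYSICAL CONSTRAINTS

Run $n$ acts on the plant from time $r_n=t_n+D$. We write

$$\sigma_n=(-1)^n,\qquad a(t)=bA(t-D),\qquad a_n=bA_n,\qquad P_n=|p(r_n)|.$$

On $[r_n,r_{n+1})$ we have $0\le\sigma_ng\le a$, with $\sigma_ng=a$ unless the cut-off acts.

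### 5.1 Alternation of the runs

**Lemma 4.** *The closed loop has a unique global classical solution. There are times $c_1<c_2<\cdots$ with $X(c_n)=0$ and*

$$r_n<c_{n+1}\le t_{n+1}\le c_{n+1}+d,\qquad n\ge0. \tag{20}$$

*With $c_0=0$, we have $\sigma_nX<0$ on $(c_n,c_{n+1})$ and $\sigma_np(r_n)<0$. For $n\ge1$,*

$$-P_n\le\sigma_nz(\cdot,r_n)\le0. \tag{21}$$

*Proof.* Assumptions 1 and 2 and the cut-off give $E\ge s_0$. Hence Lemma 1 applies to every input that occurs below.

We construct the runs by induction. The hypothesis at step $n$ is that

$$\sigma_nz(\cdot,r_n)\le0,\qquad\sigma_np(r_n)<0,\qquad\sigma_nX<0\ \text{ on }(c_n,r_n].$$

For $n=0$ we have $z(\cdot,0)\le p(0)$, and $p\le p(D)<0$ on $[0,D]$ by (7). So $z\le p(D)<0$ up to time $r_0=D$, and the hypothesis holds.

Assume it at step $n$, write $\sigma=\sigma_n$, and provisionally let run $n$ last forever. Then $\sigma p$ is nondecreasing after $r_n$. Because of the floor in (9), $p\to\infty$ in a heating run, while in a cooling run $p$ decreases strictly to $p(D)<0$ in finite time. In either case $p$ has exactly one zero $t'>r_n$. By (MP), $\sigma z\le0$ and $\sigma X<0$ on $[r_n,t']$.

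The error $X$ must vanish at some later time. Suppose not, so that $\sigma X<0$ forever. Then $s$ is bounded: by $s_{\rm r}$ in a heating run, and by (MP) in a cooling run, since $p$ is then bounded. Lemma 2 gives a contradiction.

Let $c_{n+1}>t'$ be the first zero of $X$ after $r_n$. Lemma 3 on $[t',c_{n+1}]$ gives $\sigma z(\cdot,c_{n+1})\ge0$. By (MP), $\sigma z\ge0$ and $\sigma X>0$ at all later times.

Since $\theta$ is nondecreasing, the readings cannot return to an earlier sign interval of $X$. Thus (8) reduces to

$$t_{n+1}=\begin{cases}\inf\{t:\theta(t)>c_{n+1}\},& n\text{ even},\\ \inf\{t:\theta(t)\ge c_{n+1}\},& n\text{ odd},\end{cases}$$

and (5) gives (20). The switch does not affect the plant before $r_{n+1}$, so the provisional solution is the true one up to that time. This proves the hypothesis at step $n+1$.

On $[t',r_{n+1}]$ we have $\sigma p\le P_{n+1}$, and $\sigma z(\cdot,t')\le0$. Hence $\sigma z(\cdot,r_{n+1})\le P_{n+1}$, which completes (21) for $n+1$. Finally, (20) gives $t_{n+1}-t_n>D$, so the construction covers all times. ∎

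By (21), (MP) and the monotonicity of $p$ in each run,

$$|z|\le\max\{P_n,P_{n+1}\}\quad\text{for }r_n\le t\le r_{n+1},\quad n\ge1. \tag{22}$$

Let $S_n$ be the maximum of $s$ on $[r_n,c_{n+1}]$. Lemma 4 and (MP) also give

$$S_n=s_{\rm r}\quad(n\text{ even}),\qquad S_n\le s_{\rm r}+P_n\quad(n\text{ odd}). \tag{23}$$

### 5.2 Bounds on the energy peaks

For $S\sqrt\nu<\pi/2$ define

$$K(\nu,S)=\frac{e^{\nu\tau}}{\cos(S\sqrt\nu)}.$$

This function increases in both arguments, and (12) says that $K(\gamma_*,s_{\rm r})=2$.

**Lemma 5.** *Let $n\ge1$ and $S\ge S_n$. Then*

$$P_{n+1}\le a_n\big(\tau+S^2/2\big). \tag{24}$$

*If $S\sqrt{\nu_n}<\pi/2$, then also*

$$P_{n+1}\le\frac{a_{n+1}}{\nu_n}\big(K(\nu_n,S)-1\big). \tag{25}$$

*Proof.* Set $w=\sigma_n(p-z)$. By (17) and (21), on $[r_n,c_{n+1}]$,

$$w_t-w_{xx}=\sigma_ng\le a(t),\qquad w(0,t)=0,\qquad w_x(s(t),t)=0,\qquad w(\cdot,r_n)\le0. \tag{26}$$

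The last inequality removes all earlier runs from the estimate. Since $X(c_{n+1})=0$,

$$P_{n+1}=w(s_{\rm r},c_{n+1})+\int_{c_{n+1}}^{r_{n+1}}\sigma_ng\,dt,\qquad r_{n+1}-c_{n+1}\le\tau. \tag{27}$$

As $a\le a_n$, rule (MP) gives $w\le a_n(Sx-x^2/2)\le a_nS^2/2$. Substitution in (27) proves (24).

For (25), write $\nu=\nu_n$. The logarithmic derivative of $a$ is at least $-\nu$ throughout the run, so

$$a(t)\le\bar a(t):=a_{n+1}e^{\nu(r_{n+1}-t)}.$$

Consider

$$B(x,t)=\frac{\bar a(t)}{\nu}\left(\frac{\cos(\sqrt\nu\,(S-x))}{\cos(S\sqrt\nu)}-1\right).$$

On $[0,S]$ it satisfies $B_t-B_{xx}=\bar a$, $B\ge0$ and $B_x\ge0$. Hence $w\le B$, and (27) yields

$$P_{n+1}\le\frac{\bar a(c_{n+1})}{\nu}\left(\frac1{\cos(S\sqrt\nu)}-1\right)+\frac{\bar a(c_{n+1})-a_{n+1}}{\nu}.$$

Since $\bar a(c_{n+1})\le a_{n+1}e^{\nu\tau}$, this proves (25). ∎

Inequality (25) explains (12). A flux that starts at $a_{n+1}$ and decays at rate $\nu$ can move the energy by at most $a_{n+1}/\nu$. When $K<2$, this is more than enough to undo the preceding peak.

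### 5.3 Overshoot and undercooling

In the first run, the initial condition in (26) is replaced by $w(x,D)=\int_0^xu\le E(D)<s_{\rm r}$, which holds because $u\ge0$ up to time $D$. We therefore add $s_{\rm r}\varphi$ to the quadratic barrier, taking $S=s_{\rm r}$ and $t_a=D$ in (18). This gives

$$p(c_1)\le\tfrac12a_0s_{\rm r}^2+2s_{\rm r}e^{-\mu(c_1-D)}.$$

Since $p(D)<0$, we also have $p(c_1)\le a_0(c_1-D)$.

Let $L=\ln(1+1/(a_0s_{\rm r}))$. If $\mu(c_1-D)\ge L$, the first bound is at most $\frac52a_0s_{\rm r}^2$. Otherwise the second is at most $a_0L/\mu\le a_0s_{\rm r}^2L$. In both cases

$$P_1\le a_0\big[\tau+s_{\rm r}^2(3+L)\big]=\delta .$$

By (23) and (24), every later maximum of $p$ is at most $a_0(\tau+s_{\rm r}^2/2)\le\delta$. Hence $z\le\delta$ by (MP), and so $s\le s_{\rm r}+\delta$.

Since $g\ge-a_0$ and $u(\cdot,0)\ge0$, comparison in (16) gives $u\ge-a_0(s_{\rm r}+\delta-x)$. In physical units these two bounds give (14).

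## 6 CONVERGENCE ANALYSIS

### 6.1 The power tends to zero

The sequence $\Lambda_n=\ln(q_0/A_n)$ is nondecreasing. Suppose that it is bounded. Then $j_n$ is eventually constant. Each long run adds at least $\ln2$ to $\Lambda_n$, so only finitely many runs are long, and $\nu_n$ is eventually a positive constant $\nu$. But every run lasts longer than $D$, so each late run adds at least $\nu D$ to $\Lambda_n$. This is a contradiction.

Thus $a_n\to0$ and $j_n\to\infty$. Applying (23) and (24) first to even $n$ and then to odd $n$, we obtain $P_n\to0$ and $S_n\to s_{\rm r}$.

If the cut-off acts in run $n$, then $P_{n+1}=|p(D)|>0$. It therefore acts only finitely often, and for all large $n$

$$\int_{r_n}^{r_{n+1}}a\,dt=P_n+P_{n+1}. \tag{28}$$

### 6.2 Rate of convergence of the interface

Fix $0<\gamma<\bar\nu<\gamma_*$. Choose $S>s_{\rm r}$ so close to $s_{\rm r}$ that $\bar K:=K(\bar\nu,S)<2$. This implies $S\sqrt{\bar\nu}<\pi/3$. After discarding finitely many runs, we may assume that (28) holds and that

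$$S_{n-1},S_n\le S,\qquad \omega j_n>\bar\nu,\qquad \bar K<\frac{2}{1+1/j_n}. \tag{29}$$

**(i) Duration of a run.** During run $n$ we have $a\ge a_n/j_n$, and also $a_{n-1}\le j_na_n$. By (24) and (28),

$$t_{n+1}-t_n\le\frac{j_n}{a_n}(a_{n-1}+a_n)\big(\tau+S^2/2\big)\le j_n^2\,(2\tau+S^2). \tag{30}$$

**(ii) Lower bound on the trial rate.** A *stage* is a maximal block of consecutive runs with a common value $j_n=j$. Consider a stage that starts after the discarded runs. Its first trial rate is $\omega j>\bar\nu$, and the trial rates do not increase within it.

Suppose that some run of the stage has trial rate at most $\bar\nu$, and let $m$ be the first such run. We claim that no later run $n$ of the stage is long. If it were, we would have $a_{n+1}=a_n/j$ and $\nu_n\le\nu_{n-1}\le\bar\nu$. Then (28), together with (25) for runs $n-1$ and $n$, would give

$$\Big(1-\frac1j\Big)\frac{a_n}{\nu_n}\le P_n+P_{n+1}\le(\bar K-1)\Big(\frac{a_n}{\nu_{n-1}}+\frac{a_n}{j\nu_n}\Big)\le(\bar K-1)\Big(1+\frac1j\Big)\frac{a_n}{\nu_n}.$$

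This implies $\bar K\ge2/(1+1/j)$, contrary to (29). The claim follows.

Consequently, whether or not $m$ exists,

$$\nu_n\ge(1-1/j)^2\,\bar\nu\quad\text{throughout the stage}. \tag{31}$$

Each reduction lowers $\ln\nu_n$ by at least $1/j$. The stage therefore contains at most $2+j\ln(\omega j/\bar\nu)$ long runs.

**(iii) Summation over the stages.** By (i) and (ii), the long runs of stage $j$ take a total time $O(j^3\ln j)$. All the long runs before run $n$, together with run $n$ itself, therefore take a time $O(j_n^4\ln j_n)$. By (10) this is $o(\Lambda_n)$.

A run $i$ that is not long lasts exactly $(\Lambda_{i+1}-\Lambda_i)/\nu_i$. Using (31) and $j_i\to\infty$, we obtain

$$t_{n+1}\le(1+o(1))\,\Lambda_n/\bar\nu .$$

On $[r_n,r_{n+1}]$, inequalities (22) and (24) give

$$|z|+|g|\le Cj_na_n=e^{-(1-o(1))\Lambda_n}.$$

Since $\gamma<\bar\nu$, it follows that

$$\max_x|z(x,t)|+|g(t)|=O(e^{-\gamma t}). \tag{32}$$

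This proves (13) for the interface and the input.

### 6.3 Rate of convergence of the temperature

Let

$$V(x,t)=\int_x^{s(t)}(1+u)\,dx'=z+s_{\rm r}-x. \tag{33}$$

It solves the heat equation, with $V(0,t)=E(t)\ge s_0$, $V(s(t),t)=0$ and $V_x=-1-u$. Appendix A shows that $|u|\le H_1V$ on each bounded time interval, for some constant $H_1$. By (32), $s\le S$ and $0\le V\le S$ for large $t$. We make three comparisons, each starting from a sufficiently late time.

First, let $\psi=e^{-\gamma t}\cos(\sqrt\gamma\,x+\pi/12)$, which solves the heat equation. Since $S\sqrt\gamma<\pi/3$, both $\psi$ and $-\psi_x(0,t)$ are at least a positive multiple of $e^{-\gamma t}$. By (16) and (32), $|u|\le C\psi$. In particular, $|u|\le1/4$ eventually.

Second, let $\Psi=e^{-\gamma t}V(2S-V)$. Then

$$\Psi_t-\Psi_{xx}=e^{-\gamma t}\big[2V_x^2-\gamma V(2S-V)\big]\ge e^{-\gamma t}\Big(\frac98-\frac{\pi^2}9\Big)>0 .$$

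Since $\Psi\ge Se^{-\gamma t}V$, a multiple of $\Psi$ dominates $|u|$ at the starting time and at $x=0$. Both functions vanish at the interface. Hence $|u|\le C\Psi$, and so $|u_x(s(t),t)|\le2CSe^{-\gamma t}$.

Third, $u_x$ is a locally bounded solution of the heat equation. It is continuous up to the boundary except at the isolated points $(0,t)$ where $g$ jumps, and both of its boundary values are $O(e^{-\gamma t})$. Hence $|u_x|\le C\psi$. This completes the proof of Theorem 1. ∎

**Remark 3.** A simpler law keeps the power constant in each run and halves it at each switch, with the same cut-off. Lemma 4, (24), (28) and Section 6.3 apply to it unchanged. Its runs last at most $3(\tau+s_{\rm r}^2/(2\alpha))+o(1)$ in physical units, so (13) holds for every $\gamma<\ln2/(3\tau+3s_{\rm r}^2/(2\alpha))$. The tuning (11) removes the factor 3 in front of the delay.

## 7 RELATION BETWEEN THE ACHIEVED RATE AND THE INFORMATION LIMIT

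The function $-x^{-2}\ln\cos x$ increases on $(0,\pi/2)$. Hence $-\ln\cos x\le(9\ln2/\pi^2)\,x^2$ for $0<x\le\pi/3$. Taking logarithms in (12), we obtain, in physical units,

$$\frac{\tau}{\ln2}<\frac1{\gamma_*}\le\frac\tau{\ln2}+\frac{9}{\pi^2}\,\frac{s_{\rm r}^2}{\alpha}. \tag{34}$$

The term $\tau/\ln 2$ cannot be improved.

**Theorem 2.** *Fix $\alpha,\beta,k,D,s_{\rm r}$ and $d>0$. Let $\theta(t)=d\lfloor t/d\rfloor$, let $T_0\equiv T_{\rm m}$, and let the past input be zero. Consider any deterministic causal controller driven by $y$, which may depend on all of these data but not on $s_0$. If $\gamma>\ln2/d$, then the set of $s_0\in(0,s_{\rm r})$ for which (13) holds has measure zero.*

*Proof.* The input that has reached the plant by time $md$ is determined by at most $m$ bits. By (6), $p(md)-s_0$ therefore takes at most $2^m$ values as $s_0$ varies.

Fix $\gamma'\in(\ln2/d,\gamma)$. The values of $s_0$ with $|p(md)|\le e^{-\gamma'md}$ lie in a union of intervals of total length at most $2^{m+1}e^{-\gamma'md}$. These lengths are summable in $m$. If (13) holds, then $s_0$ belongs to these unions for all large $m$. The Borel–Cantelli lemma finishes the proof. ∎

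Letting $D\downarrow0$ and $d\uparrow\tau$ shows that no rate above $\ln2/\tau$ can be guaranteed over all delays with $D+d\le\tau$. By (34), the time constant of Theorem 1 is within $s_{\rm r}^2/\alpha$ of this limit, and $\gamma_*\tau\to\ln2$ as $\alpha\tau/s_{\rm r}^2\to\infty$.

This is a worst-case statement. It does not exclude faster convergence for a particular known delay with frequent readings.

## 8 NECESSITY OF UNDERCOOLING

In this section the controller receives the exact position $s(\theta(t))$. As before, it is not told the time $\theta(t)$.

**Theorem 3.** *Fix positive $\alpha,k,D$, together with $0<s_0<s_{\rm r}$ and $0<\beta_1<\beta_2$. Let $T_0\equiv T_{\rm m}$ and let the past input be zero. Consider a deterministic causal controller that maps the readings $s(\theta(t))$ to a piecewise continuous input. Suppose that it achieves $s\to s_{\rm r}$ and $\|T-T_{\rm m}\|_{L^1}\to0$ along a global classical solution, for both values of $\beta$ and every $\theta$ that satisfies Assumption 3. Then $T<T_{\rm m}$ occurs in at least one of these closed loops.*

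*Proof.* Suppose that $T\ge T_{\rm m}$ in all of them, so that every interface is nondecreasing.

Let $q_{\rm c}$, $s_1$ and $E_1$ belong to the closed loop with $\beta=\beta_1$ and $\theta(t)=t$. Then $E_1\ge s_1\ge s_0$ and $E_1\to s_{\rm r}$. Apply the same input, in open loop, to the plant with $\beta=\beta_2$. By (6), its energy is

$$E_2=s_0+\frac{\beta_2}{\beta_1}(E_1-s_0)\ge E_1 .$$

Lemma 1 gives a global solution, with interface $s_2$. Since $\lim E_2>s_{\rm r}$, Lemma 2 shows that $s_2(t^*)>s_{\rm r}$ at some time $t^*$.

We claim that $s_2\ge s_1$. Define $V_i$ by (33), and let $W_i=\int_x^{s_i}V_i\,dx'$, extended by zero for $x\ge s_i$. Appendix A gives $V_i>0$ for $x<s_i$. Hence $\{W_i>0\}=\{x<s_i\}$, and

$$\partial_tW_i=\partial_x^2W_i-\mathbf 1_{\{W_i>0\}},\qquad-\partial_xW_i(0,t)=E_i(t).$$

Multiply the difference of these equations by $Y=(W_1-W_2)^+$ and integrate over $x>0$. The indicator term has a favorable sign, so

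$$\frac12\frac{d}{dt}\int Y^2\,dx\le-\int Y_x^2\,dx+(E_1-E_2)\,Y(0,t)\le0 .$$

Since $Y$ vanishes initially, $W_1\le W_2$, which proves the claim.

For $t\le t^*$, let $\theta(t)$ be the first time at which $s_2$ takes the value $s_1(t)$. For $t>t^*$, let $\theta(t)=t$. Since $s_1$ is nondecreasing and $s_2\ge s_1$, Assumption 3 holds with $d=t^*$.

With this $\theta$, the second plant produces the same readings as the first up to time $t^*$. The controller therefore issues the same input, and the closed-loop interface exceeds $s_{\rm r}$ at time $t^*$. Being nondecreasing, it cannot converge to $s_{\rm r}$. This is a contradiction. ∎

**Remark 4.** Allowing undercooling does not make the predictor law of [6] work for all delays. With gain $\kappa$, assumed delay $\hat D$ and zero past input, that law produces an input with Laplace transform $q_{\rm c}(0)/\chi(\lambda)$, where $q_{\rm c}(0)>0$ and

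$$\chi(\lambda)=\lambda+\kappa\big(1-e^{-\lambda\hat D}+e^{-\lambda D}\big).$$

Regulation would force $q_{\rm c}\to0$, which is impossible if $\chi$ has an imaginary zero. For any $\kappa$ and $\hat D$, continuity gives $\eta>0$ with $|i\eta+\kappa(1-e^{-i\eta\hat D})|=\kappa$, and then $\chi(i\eta)=0$ for a suitable $D$. This can also happen when the delay is overestimated, the case that appeared harmless in the simulations of [6]. An example is $D=2h$, $\hat D=3h$ and $\kappa=\eta=\pi/(2h)$.

## 9 CONCLUSIONS

One delayed bit suffices to regulate the one-phase Stefan problem when the material and the delays are unknown, provided that the liquid may undercool and the readings arrive in order. The guaranteed rate is explicit, and its time constant is within one diffusion time of the worst-case limit for this sensor. The initial power limits overshoot and undercooling without changing that rate.

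Two questions remain open. We have not determined the exact optimal time constant between the two bounds in (34). Also, wrong or reordered bits can put several sign changes in the loop at once, and Lemma 4 does not cover that situation.

## APPENDIX A: PROOF OF LEMMA 1

We use the following result of Fasano and Primicerio [18]; see also [19].

*Let $s_0>0$, let $u(\cdot,0)$ be continuous with $|u(x,0)|\le H_0(s_0-x)$, and let $g$ be continuous. No signs are prescribed. Then (16) has a unique classical solution on a maximal interval $[0,t_{\max})$. If $t_{\max}<\infty$, then $\liminf s=0$ or $\limsup|\dot s|=\infty$ as $t\uparrow t_{\max}$.*

Fix a bounded time interval, on which $|g|\le G$ and $E\ge E_{\min}>0$. As long as the solution exists there, comparison with $\|u(\cdot,0)\|_\infty+Ge^{t-x}$ gives a bound $|u|\le M$.

Let $V$ be given by (33). Assumption 1 gives $V(x,0)\ge s_0-x$. Put $H_1=\max\{H_0,M/E_{\min}\}$. The functions $H_1V\pm u$ solve the heat equation. They are nonnegative at $t=0$ and at $x=0$, and they vanish at the interface. Hence

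$$|u|\le H_1V .$$

In particular $V\ge0$, and the strong maximum principle gives $V>0$ for $x<s(t)$.

Since $V_x=-1$ at the interface, we obtain $|\dot s|=|u_x(s(t),t)|\le H_1$. Also $E\le(1+M)s$, so $s\ge E_{\min}/(1+M)$. Both ways in which the solution could end are thus excluded.

At a jump of $g$ we have $|u|\le H_1(1+M)(s-x)$, so the cited result restarts the solution and the same estimates continue to hold. ∎
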